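# The Limiting Design of Information Blending in the L² Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker learns the objective of a robust linear program from noisy linear measurements, each chosen on the unit sphere to maximize expected improvement. Defourny, Ryzhov and Powell proved that, under an isotropic prior, this policy is consistent. We determine its exact almost sure asymptotics for every nonsingular Gaussian prior and every level of risk aversion. The limiting design is described by the ellipsoid with the smallest sum of semi-axes that encloses the gap-normalized feasible directions at the optimal vertex. This ellipsoid gives the leading terms of the information matrix and of the posterior variances. Without risk aversion, the policy attains at least the fraction $2/(1+\sqrt d)$ of the posterior error exponent of the best design on a $d$-dimensional polytope, and this fraction is sharp. With risk aversion, a short warm start brings the policy within $O(1/K)$ of the optimal $K$-measurement policy.

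*Keywords:* optimal learning; expected improvement; robust optimization; experimental design; enclosing ellipsoids

## 1. Introduction

Let $\mathscr X\subset\mathbb R^n$ be a polytope, and suppose that the vector $c$ in the linear program

$$\text{maximize } c^\top x\qquad\text{subject to } x\in\mathscr X\tag{1}$$

is unknown. We assume that $\mathscr X$ spans a subspace of dimension at least two. This holds for every bounded set $\{x:Ax=b,\ x\ge0\}$ with more than one point.

In the information blending model of Defourny, Ryzhov and Powell [2], $c\sim\mathcal N(\bar c_0,\Sigma_0)$; we take $\Sigma_0\succ0$. At time $k$ one chooses a unit vector $u_k$ and observes $u_k^\top c$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. The posterior is $\mathcal N(\bar c_k,\Sigma_k)$, with information matrix

$$H_k:=\sigma^2\Sigma_k^{-1}=H_0+\sum_{i<k}u_iu_i^\top .\tag{2}$$

For a risk-aversion parameter $\alpha\ge0$, a belief is valued by the robust program

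$$v_\alpha(\bar c,\Sigma)=\max_{x\in\mathscr X}\big\{\bar c^\top x-\alpha\sqrt{x^\top\Sigma x}\big\}.\tag{3}$$

Given a budget of $K$ measurements, the goal is to solve

$$\sup_\pi\ \mathbb E^\pi v_\alpha(\bar c_K,\Sigma_K)\tag{4}$$

over adaptive policies $\pi$. The *expected improvement policy* looks one step ahead. With any measurable rule for ties, it chooses

$$u_k\in\arg\max_{\|u\|=1}\mathbb K_k(u),\qquad \mathbb K_k(u)=\mathbb E\{v_\alpha(\bar c_{k+1},\Sigma_{k+1})\mid u,\bar c_k,\Sigma_k\}-v_\alpha(\bar c_k,\Sigma_k).\tag{5}$$

Write $\mathbb K_k^*=\mathbb K_k(u_k)$. The convergence theorem [2, Theorem 4] states that $\mathbb K_k^*\to0$ when $\alpha>0$ and $\Sigma_0$ is a multiple of the identity. It implies that $x^\top\Sigma_kx\to0$ for all $x\in\mathscr X$. It gives no rate, and does not say what the policy measures. We answer both questions and draw two consequences.

1. For all $\Sigma_0\succ0$ and $\alpha\ge0$, we find the exact asymptotics of $H_k$, of the posterior variances, and of $\log\mathbb K^*_k$ (Theorem 1). For example, suppose that $\alpha>0$ and that the solution $x^*$ of (1) is nonzero. Then, almost surely, for every $x\in\mathscr X$,
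$$\mathbb K^*_k=k^{-3/2+o(1)},\qquad k\,x^{*\top}\Sigma_kx^*\to\sigma^2\|x^*\|^2,\qquad\sqrt{3\log k}\;x^\top\Sigma_kx\to\sigma\,x^\top M^+x .$$
Here $M$ solves an explicit enclosing ellipsoid problem, and $M^+$ is its pseudoinverse.
2. For $\alpha=0$, we find the exact worst-case efficiency of the policy relative to the best design (Corollary 1).
3. We determine the value of (4) up to $O(1/K)$, and show that the policy attains this accuracy after a warm start of expected length $O(\sqrt K)$ (Theorem 2).

Section 2 reviews earlier work. Section 3 constructs the ellipsoid, and §4 analyzes a single measurement. Section 5 proves the limit theorem, §6 gives its consequences, and §7 concludes. Two proofs are deferred to the appendix.

## 2. Context and related work

We first describe the closest results, and then the origins of our techniques.

### 2.1. Literature review

The criterion (5) is also called the knowledge gradient. Its consistency in risk-neutral models was studied by Frazier et al. [6], Ryzhov and Powell [13], and Bect et al. [1]. The closest rate result is that of Ryzhov [12], for finitely many independent alternatives. He showed that, with equal noise variances, the knowledge gradient samples suboptimal alternatives in inverse proportion to their optimality gaps. Li and Gao [8] gave finite-time bounds in the same model. There the information matrix is diagonal, so only sample counts must be determined. In our problem the eigenvectors evolve too, and the objective depends on the covariance.

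For actions in the unit ball, Fan et al. [4] showed that the information matrix of LinUCB consists of a rank-one term and an almost isotropic remainder. Theorem 1 is a statement of this type for a different policy, whose remainder has a different scale and is generally anisotropic. Zhou and Ryzhov [16] derived a rate-optimal allocation for regression with continuous covariates. Recent work bounds the regret of expected improvement methods in continuous simulation optimization (Wang et al. [14]) and the approximation ratio of greedy variance reduction (Mussmann [9]). To our knowledge, the limiting design of (5) has not been identified before, even for $\alpha=0$.

### 2.2. Sources of the techniques

Comparing improvements through Gaussian tail exponents, and balancing such a tail against a polynomially small term, follows [12]. Our main step compares the growth of a norm with the growth of an inner product. This device is familiar from Novikoff's analysis of the perceptron [10]; here the norm is supplied by the extremal ellipsoid. The benchmark in §6.1 combines the posterior error exponent of Russo [11] with the design criterion of Fiez et al. [5]. The role of near ties in producing Bayesian losses of order $1/K$, used in §6.2, is known from Komiyama et al. [7].

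## 3. The enclosing ellipsoid

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb B$ for the unit ball. Almost surely, (1) has a unique solution $x^*$. Let $x^1,\dots,x^J$ be the other vertices, and put

$$\Delta_j=c^\top(x^*-x^j)>0,\qquad z_j=(x^j-x^*)/\Delta_j,\qquad\text{so that } c^\top z_j=-1.\tag{6}$$

Define

$$L=\begin{cases}\operatorname{span}\mathscr X,&\alpha>0,\\ \operatorname{span}(\mathscr X-\mathscr X),&\alpha=0,\end{cases}\qquad e=\begin{cases}x^*/\|x^*\|,&\alpha x^*\ne0,\\0,&\alpha x^*=0,\end{cases}\qquad T=L\cap e^\perp .$$

Let $\Pi$ and $Q$ be the orthogonal projections onto $T$ and $L^\perp$. Then $I=ee^\top+\Pi+Q$, the subspace $T$ is nonzero, and the vectors $\Pi z_j$ span $T$. Consider the program

$$\text{minimize }\operatorname{tr}S\qquad\text{subject to } S\succeq0,\quad\operatorname{range}S\subseteq T,\quad\Pi z_j\in S\mathbb B\ \text{ for all } j.\tag{7}$$

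Its objective is the sum of the semi-axes of the ellipsoid $S\mathbb B$. A minimizer exists by compactness, and every feasible $S$ is invertible on $T$. In the variable $W=S^{-2}$ on $T$, the constraints are linear and the objective $\operatorname{tr}W^{-1/2}$ is strictly convex. The minimizer is therefore unique; see Weber and Schröcker [15] for general results of this kind.

Denote the minimizer by $M$, and set $\tau=\operatorname{tr}M$ and $N=M^+$. Feasibility says that $\|Nz_j\|\le1$. For $n\times n$ matrices $B$, define the seminorm

$$\|B\|_M=\sqrt\tau\,\|N^{1/2}B\|_F ,$$

which is equivalent to $\|\Pi B\|_F$.

**Lemma 1.** *(a) For every $B$, we have $\|B-\operatorname{tr}(\Pi B)M/\tau\|_M^2=\|B\|_M^2-(\operatorname{tr}\Pi B)^2$.*

*(b) If $B$ is invertible and $\|B^{-1}z_j\|\le\rho$ for all $j$, then $\rho\|B\|_M\ge\tau$.*

*Proof.* The seminorm comes from the bilinear form $\langle B,B'\rangle=\tau\operatorname{tr}(B'^\top NB)$. We have $\|M/\tau\|_M=1$ and $\langle B,M/\tau\rangle=\operatorname{tr}\Pi B$, which gives (a).

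For (b), let $S=\rho(\Pi BB^\top\Pi)^{1/2}$. Then $S\mathbb B=\rho\Pi B\mathbb B$, so $S$ is feasible in (7). By (a), $\tau\le\operatorname{tr}S\le\|S\|_M=\rho\|B\|_M$. □

## 4. Structural properties of a single measurement

Dividing $c$ and the observations by $\sigma$ leaves the policy and $H_k$ unchanged, and multiplies $z_j$, $M$ and $\tau$ by $\sigma$. We therefore take $\sigma=1$ in all lemmas, propositions and proofs, and restore $\sigma$ in the theorems and corollaries.

Fix a belief $(\bar c,\Sigma)$ with $0\preceq\Sigma\preceq\Sigma_0$. Let $\bar x$ solve (3), and put $q=\bar x^\top\Sigma\bar x$. Measuring $u$ produces the belief $(\bar c+ta,\Sigma-aa^\top)$, where $t\sim\mathcal N(0,1)$ and

$$a=a(u)=\frac{\Sigma u}{\sqrt{1+u^\top\Sigma u}} .$$

The updated robust value of a decision $x$ is

$$\ell_x(t)=(\bar c+ta)^\top x-\alpha\sqrt{x^\top\Sigma x-(a^\top x)^2}.\tag{8}$$

Thus the expected improvement is a sum $\mathbb K(u)=F(u)+G(u)$ of two nonnegative terms,

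$$F(u)=\alpha\Big(\sqrt q-\sqrt{q-(a^\top\bar x)^2}\Big),\qquad G(u)=\mathbb E_t\max_{x\in\mathscr X}\{\ell_x(t)-\ell_{\bar x}(t)\}.\tag{9}$$

The term $F$ is the gain from making the current decision less risky. The term $G$ is the gain from changing that decision. Let $F^*=\max_{\|u\|=1}F(u)$.

The first lemma is essentially [2, Propositions 5–7].

**Lemma 2.** *The expected improvement is continuous in $(u,\bar c,\Sigma)$ and satisfies $\mathbb K(u)\le(1+\alpha)\|a\|\max_{x\in\mathscr X}\|x\|$. If $\mathbb K(u)=0$, then $a\perp L$.*

*Proof.* Continuity follows by dominated convergence. The bound follows from $\ell_x(t)\le v_\alpha(\bar c,\Sigma)+(|t|+\alpha)|a^\top x|$. If $G(u)=0$, every affine function $\ell_x-\ell_{\bar x}$ is nonpositive on $\mathbb R$, so its slope $a^\top(x-\bar x)$ vanishes. If also $\alpha>0$ and $F(u)=0$, then $a^\top\bar x=0$. □

For the rest of this section let $\Sigma\succ0$. Put $H=\Sigma^{-1}$, $R=(H^2+H)^{1/2}$ and $\kappa=1+\|\Sigma_0\|$. Then

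$$\|R-H\|\le\tfrac12,\qquad \Sigma^2/\kappa\preceq R^{-2}\preceq\Sigma^2,\qquad R^{-2}\preceq\Sigma .$$

The change of variables $w=(I+\Sigma)^{1/2}u/\sqrt{1+u^\top\Sigma u}$ is a bijection of the sphere. It satisfies

$$a=R^{-1}w,\qquad w\parallel R^{-1}x\iff u\parallel(H+I)^{-1}x.\tag{10}$$

The next lemma extends to $\alpha>0$ a feature of the risk-neutral solution in [2, Theorem 2].

**Lemma 3.** *Every maximizer $u$ of $\mathbb K$ on the sphere satisfies $(H+I)u\in L$.*

*Proof.* For $w\in\mathbb B$, let $f(w)=\mathbb E_t\max_x\ell_x(t)-v_\alpha(\bar c,\Sigma)$, with $a=R^{-1}w$. Since (8) is convex in $a$, the function $f$ is convex, and $f(0)=0$. Its maximum $f^*$ on the sphere is positive by Lemma 2.

Let $w$ attain $f^*$, and let $w'$ be its orthogonal projection onto $R^{-1}L$. By (9), $f$ depends only on the numbers $a^\top x$ with $x\in L$. Hence $f^*=f(w')\le\|w'\|f^*$, which forces $w=w'$. Now apply (10). □

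When $\alpha\bar x\neq0$, define

$$\hat u=\frac{(H+I)^{-1}\bar x}{\|(H+I)^{-1}\bar x\|},\qquad\delta(u)=\min_\pm\|u\pm\hat u\|.$$

The vector $\hat u$ is the fixed-decision measurement of [2, Proposition 10], based on an approximation of Delage and Mannor [3]. We need a stability estimate for it.

**Lemma 4.** *If $\alpha\bar x\ne0$, then $F(\hat u)=F^*$ and*

$$\frac{\alpha\|\bar x\|}{2\kappa\|H\|^{3/2}}\le F^*\le\frac{\alpha\|\Sigma\bar x\|^2}{\sqrt q}.$$

*Moreover, every unit vector $u$ with $\mathbb K(u)\ge F^*$ satisfies $\delta(u)^2\le8\kappa\,G(u)/F^*$.*

*Proof.* Let $\hat w=R^{-1}\bar x/\|R^{-1}\bar x\|$, and let $\theta$ be the angle between $w$ and $\hat w$. Then $F(u)=\alpha h(\|R^{-1}\bar x\|^2\cos^2\theta)$, where $h(r)=\sqrt q-\sqrt{q-r}$. Thus $\hat u$ maximizes $F$. The bounds on $F^*$ follow from

$$\frac r{2\sqrt q}\le h(r)\le\frac r{\sqrt q},\qquad\|\Sigma\bar x\|\ge\frac q{\|\bar x\|},\qquad q\ge\frac{\|\bar x\|^2}{\|H\|}.$$

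Convexity of $h$ gives $F(u)\le F^*\cos^2\theta$. Hence $\mathbb K(u)\ge F^*$ implies $F^*\sin^2\theta\le G(u)$. Finally, $\min_\pm\|w\pm\hat w\|^2\le2\sin^2\theta$. The map $w\mapsto u$ normalizes $(I+\Sigma)^{-1/2}w$, so it is odd and $2\sqrt\kappa$-Lipschitz on the sphere. □

The following identity explains the usefulness of the matrix $H+I$.

**Lemma 5.** *Let $B$ be a matrix and $u'$ a unit vector with $B(H+I)u'=0$. Then*

$$\|B(H+u'u'^\top)\|_F^2=\|BH\|_F^2-\|Bu'\|^2 .$$

*Consequently, $\|B(H+uu^\top)\|_F\le\|BH\|_F+2\|B\|\min_\pm\|u\pm u'\|$ for every unit vector $u$.*

*Proof.* The left side of the identity equals $\|BH\|_F^2+2(BHu')^\top Bu'+\|Bu'\|^2$, and $BHu'=-Bu'$. The inequality follows from $\|uu^\top-u'u'^\top\|_F\le2\min_\pm\|u\pm u'\|$. □

We finish by estimating $G$ when the belief is close to the truth. Let

$$\epsilon=\max_j\Big\{|(\bar c-c)^\top z_j|+\alpha\sqrt{z_j^\top\Sigma z_j}\Big\}.$$

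**Lemma 6.** *If $\epsilon<1$, then $\bar x=x^*$ and*

$$\mathbb E_t\max_j\Delta_j(ta^\top z_j-1-\epsilon)_+\le G(u)\le\mathbb E_t\max_j\Delta_j(ta^\top z_j-1+\epsilon)_+ .\tag{11}$$

*Proof.* Write $x\in\mathscr X$ as $x^*+\sum_j\lambda_j\Delta_jz_j$, with $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$. By (6) and the triangle inequality for the seminorm defined by $\Sigma-aa^\top$,

$$\Big|\ell_x(t)-\ell_{x^*}(t)-\sum_j\lambda_j\Delta_j(ta^\top z_j-1)\Big|\le\epsilon\sum_j\lambda_j\Delta_j .$$

The same inequality with $a=0$ shows that $x^*$ is the unique solution of (3). Maximizing over $\lambda$ then gives (11). □

## 5. Convergence

We now follow the policy (5) over time. A subscript $k$ refers to the belief $(\bar c_k,\Sigma_k)$, and $a_k,w_k,\delta_k$ are evaluated at the chosen vector $u_k$. We first prove consistency and some rough bounds. We then identify the shape of the design, and finally its scale.

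Under any policy, Lévy's martingale convergence theorem gives $(\bar c_k,\Sigma_k)\to(\bar c_\infty,\Sigma_\infty)$ almost surely. The limits are the conditional mean and covariance of $c$ given all observations. In particular, $\bar c_\infty-c\perp L$ almost surely on the event $\Sigma_\infty L=\{0\}$.

**Proposition 1.** *Under (5), almost surely, $\sum_k\|a_k\|^2<\infty$, $\mathbb K_k^*\to0$, $\Sigma_\infty L=\{0\}$ and $\epsilon_k\to0$. Moreover,*

$$\|QH_k\|_F\le\|QH_0\|_F,\qquad Qu_k\to0.\tag{12}$$

*Proof.* Since $\Sigma_{k+1}=\Sigma_k-a_ka_k^\top$, we have $\sum_k\|a_k\|^2\le\operatorname{tr}\Sigma_0$. Lemma 2 gives $\mathbb K_k^*\to0$. By continuity, every $u$ has zero expected improvement at $(\bar c_\infty,\Sigma_\infty)$. Thus $\Sigma_\infty u\perp L$ for all $u$, so $\Sigma_\infty L=\{0\}$. As $z_j\in L$, it follows that $\epsilon_k\to0$.

Lemmas 3 and 5 give $\|QH_{k+1}\|_F^2=\|QH_k\|_F^2-\|Qu_k\|^2$, which proves (12). □

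Fix a sample path on which these conclusions hold. The rest of the argument is deterministic. Constants $C$ may depend on the path, and we consider only $k$ large enough that $\epsilon_k<1$, so that $\bar x_k=x^*$. Define

$$s_k(u)=\max_j|z_j^\top a(u)|,\qquad s_k=s_k(u_k),\qquad\rho_k=\max_{\|u\|=1}s_k(u)=\max_j\|R_k^{-1}z_j\|,$$

where $a(u)$ is computed from $\Sigma_k$. Proposition 1 shows that $\sum_ks_k^2<\infty$ and $0<\rho_k\le\max_j\|\Sigma_kz_j\|\to0$.

By (11), with $s=s_k(u)$,

$$(\min_j\Delta_j)\,\mathbb E_t(ts-1-\epsilon_k)_+\le G_k(u)\le2(\max_j\Delta_j)\,\mathbb E_t(ts-1+\epsilon_k)_+ .$$

Since $\log\mathbb E(t-r)_+\sim-r^2/2$ as $r\to\infty$, we obtain

$$G_k(u)=\exp\Big(-\frac{1+o(1)}{2s_k(u)^2}\Big)\quad\text{uniformly in }u,\tag{13}$$

with $G_k(u)=0$ when $s_k(u)=0$.

We track the two quantities

$$m_k=\operatorname{tr}\Pi H_k,\qquad V_k=\|H_k\|_M .$$

The first has increments $\|\Pi u_k\|^2$. It tends to infinity, because $m_k\ge x^\top H_kx\ge1/(x^\top\Sigma_kx)$ for every unit $x\in T$. Lemma 1, applied to $H_k$ and to $R_k$, gives

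$$m_k\le V_k,\qquad\tau/\rho_k\le V_k+C.\tag{14}$$

When $e\ne0$, most measurements serve to reduce the risk of $x^*$. The next result controls their cumulative effect on $V_k$.

**Proposition 2.** *Suppose that $e\neq0$.*

*(a) $V_k=O(\log k)$.*

*(b) $\|\Sigma_ke\|=O(k^{-1}\log k)$, $\ ke^\top\Sigma_ke\to1$, and $F_k^*=k^{-3/2+o(1)}$.*

*(c) For each $\gamma>0$, the sum of $(V_{k+1}-V_k)_+$ over the times with $G_k(u_k)\le k^{-3/2-\gamma}$ is finite.*

*Proof.* We have $\|H_k\|\le k+\|H_0\|$ and $Nx^*=0$. Lemma 4, and Lemma 5 with $B=\sqrt\tau N^{1/2}$ and $u'=\hat u_k$, therefore give

$$F_k^*\ge k^{-3/2}/C,\qquad\delta_k^2\le Ck^{3/2}G_k(u_k),\qquad V_{k+1}\le V_k+C\delta_k .$$

Call $k$ *exceptional* if $\delta_k>k^{-2}$. At such a time $G_k(u_k)\ge k^{-11/2}/C$, so (13) gives $s_k^2\ge1/(12\log k)$ for large $k$. As $\sum s_k^2<\infty$, there are $O(\log k)$ exceptional times up to $k$. Hence $\sum_{i\le k}\delta_i=O(\log k)$, which proves (a).

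At the times in (c) we have $\delta_k\le Ck^{-\gamma/2}$. The exceptional ones in $[2^i,2^{i+1})$ contribute $O(i2^{-i\gamma/2})$ to $\sum\delta_k$. The nonexceptional ones contribute at most $\sum k^{-2}$ in total. This proves (c).

By (a) and (12), $\|(I-ee^\top)H_k\|_F=O(\log k)$. Since $\operatorname{tr}H_k=k+\operatorname{tr}H_0$, the vector $\xi_k=H_ke-ke$ is $O(\log k)$. Multiplication by $\Sigma_k$ gives

$$k\Sigma_ke=e-\Sigma_k\xi_k,\qquad ke^\top\Sigma_ke=1-\frac{\xi_k^\top e}{k}+\frac{\xi_k^\top\Sigma_k\xi_k}{k}.\tag{15}$$

The first two claims in (b) follow. Lemma 4 then gives $F_k^*=O(k^{-3/2}\log^2k)$, which completes (b). □

We come to the main step. By Lemma 1(a), the difference $V_k^2-m_k^2$ is the squared distance from $H_k$ to the multiples of $M$. We show that $V_k$ cannot grow faster than $m_k$.

**Proposition 3.** *We have $V_k/m_k\to1$ and $\Pi H_k/m_k\to M/\tau$.*

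*Proof.* Fix $0<\eta<1/10$. Constants $C$ below do not depend on $\eta$. Call $k$ *exploratory* if $s_k\ge(1-\eta)\rho_k$, and let $n_k$ count the exploratory times before $k$.

*Nonexploratory times.* By (13), $\mathbb K_k^*\ge\max_uG_k(u)\ge\exp(-(1+o(1))/(2\rho_k^2))$. Since $(1-\eta)^{-2}>1+\eta$, another application of (13) shows that every large nonexploratory $k$ satisfies

$$G_k(u_k)\le(\mathbb K_k^*)^{1+\eta}\le\tfrac12\mathbb K_k^*,\qquad\text{and hence}\qquad0<\mathbb K_k^*\le2F_k^* .$$

If $e=0$, then $F_k^*=0$, so there are only finitely many such times. If $e\neq0$, Proposition 2(b) gives $G_k(u_k)\le k^{-3/2-\eta}$ for large $k$, and Proposition 2(c) applies. In both cases the total increase of $V_k$ at nonexploratory times is finite.

*Exploratory times.* Some $z\in\{\pm z_j\}$ satisfies $w_k^\top R_k^{-1}z\ge(1-\eta)\rho_k$. Since $\|R_k^{-1}z\|\le\rho_k$, we have $\|w_k-R_k^{-1}z/\rho_k\|^2\le2\eta$. Also

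$$\|w_k-u_k\|\le2\|(I+\Sigma_k)^{1/2}u_k-u_k\|\le2\|\Sigma_ku_k\|\le2\sqrt\kappa\,\|a_k\|\to0 .$$

Therefore, for large exploratory $k$,

$$\|u_k-R_k^{-1}z/\rho_k\|\le2\sqrt\eta.\tag{16}$$

Using $\|R_k-H_k\|\le\frac12$, then $\|Nz\|\le1$ and (14), we find

$$\tau\|NH_ku_k\|\le\frac{\tau\|Nz\|}{\rho_k}+2\sqrt\eta\,\tau\|NR_k\|+C\le(1+C\sqrt\eta)V_k+C .$$

Now $V_{k+1}^2-V_k^2=2\tau u_k^\top NH_ku_k+\tau u_k^\top Nu_k$, and $V_k\to\infty$. Hence, for large exploratory $k$,

$$V_{k+1}-V_k\le\frac{V_{k+1}^2-V_k^2}{2V_k}\le1+C\sqrt\eta .$$

At the same times, $m_k$ increases by almost one. Indeed, if $e\ne0$, then (14) and Proposition 2 give

$$|e^\top R_k^{-1}z|/\rho_k\le\|z\|\,\|\Sigma_ke\|/\rho_k=O(k^{-1}\log^2k).$$

So (16) implies $|e^\top u_k|\le2\sqrt\eta+o(1)$, which is trivially true when $e=0$. Since $Qu_k\to0$, we get $m_{k+1}-m_k=\|\Pi u_k\|^2\ge1-5\eta$ for large exploratory $k$.

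*Summation.* For some finite $C_\eta$, we have shown that

$$V_k\le(1+C\sqrt\eta)n_k+C_\eta,\qquad m_k\ge(1-5\eta)n_k-C_\eta .$$

Because $m_k\to\infty$, it follows that $\limsup V_k/m_k\le(1+C\sqrt\eta)/(1-5\eta)$. Let $\eta\to0$ and use (14) to obtain $V_k/m_k\to1$. Lemma 1(a) then gives $\|H_k/m_k-M/\tau\|_M\to0$. □

The matrix $M$ is generally singular on $\mathbb R^n$, so passing from $H_k$ to its inverse requires an argument.

**Proposition 4.** *For every $x\in L$, $\ m_k\,x^\top\Sigma_kx\to\tau x^\top Nx$. Moreover,*

$$G_k(u_k)\le\exp\Big(-(1-o(1))\frac{m_k^2}{2\tau^2}\Big),\qquad\mathbb K_k^*\ge\exp\Big(-(1+o(1))\frac{m_k^2}{2\tau^2}\Big).\tag{17}$$

*Proof.* Put $p_k=m_k\Sigma_kx$, so that $H_kp_k=m_kx$. Applying $Q$ gives $QH_kQp_k=-QH_k(I-Q)p_k$. Since $H_k\succeq H_0\succ0$, (12) yields $\|Qp_k\|\le C\|(I-Q)p_k\|$. Also $e^\top p_k\to0$, by Proposition 2 when $e\neq0$. Thus

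$$\|p_k\|\le C\|\Pi p_k\|+o(1).$$

Applying $\Pi$ and using Proposition 3 gives $\Pi x=(M/\tau+o(1))p_k$, so $\Pi p_k=\tau Nx+o(\|p_k\|)$. Together these estimates show that $p_k$ is bounded and $\Pi p_k\to\tau Nx$. As $Qx=0$, the first claim follows.

Now take $x=z_j$. By (12),

$$m_k|z_j^\top a_k|\le|u_k^\top p_k|\le\|\Pi p_k\|+|e^\top p_k|+\|Qu_k\|\,\|p_k\|\le\tau+o(1).$$

Hence $m_ks_k\le\tau+o(1)$. On the other hand, (14) and Proposition 3 give $m_k\rho_k\ge\tau-o(1)$. Substituting these bounds in (13) proves (17). □

It remains to determine the growth of $m_k$.

**Theorem 1.** *Let $\Sigma_0\succ0$ and $\alpha\ge0$, and let measurements be chosen by (5). Let $M$ solve (7), let $\tau=\operatorname{tr}M$, and define*

$$\mu_k=\begin{cases}k,&\alpha x^*=0,\\ \sigma\tau\sqrt{3\log k},&\alpha x^*\ne0.\end{cases}$$

*The following statements hold almost surely.*

*(a) The information matrix satisfies*
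$$H_k=(k-\mu_k)\,ee^\top+\mu_k\,\frac M\tau+o(\mu_k).$$

*(b) For every $x\in L$, $\ \mu_k\,x^\top\Sigma_kx\to\sigma^2\tau\,x^\top M^+x$. If $\alpha x^*\neq0$, then also $k\,x^{*\top}\Sigma_kx^*\to\sigma^2\|x^*\|^2$.*

*(c) $\log\mathbb K_k^*\sim-\mu_k^2/(2\sigma^2\tau^2)$. In particular, $\mathbb K_k^*=k^{-3/2+o(1)}$ if $\alpha x^*\ne0$.*

*Proof.* We first show that $m_k\sim\mu_k$. If $e=0$, then $m_k=\operatorname{tr}H_k-\operatorname{tr}QH_k=k+O(1)$. Suppose now that $e\neq0$, and fix $0<\gamma<1$.

Call $k$ *high* if $m_k>(1+\gamma)\mu_k$. By (17), every large high $k$ has $G_k(u_k)\le k^{-3/2-\gamma}$. By Proposition 2(c), the total increase of $V_k$ at high times is finite. Since $V_k\to\infty$, infinitely many times are not high. Let $i=i(k)$ be the last such time up to $k$, so that $i\to\infty$. A single step changes $V_k$ by a bounded amount, and therefore

$$m_k\le V_k\le V_i+C_\gamma=(1+o(1))m_i\le(1+\gamma+o(1))\mu_k .$$

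For the lower bound, suppose that $m_k\le(1-\gamma)\mu_k$ for arbitrarily large $k$. For such $k$ and every $i\in[k/2,k]$, monotonicity of $m_i$, (17) and Proposition 2(b) give

$$\mathbb K_i^*\ge k^{-\frac32(1-\gamma)^2-o(1)},\qquad F_i^*=k^{-3/2+o(1)} .$$

Hence $G_i(u_i)\ge\mathbb K_i^*-F_i^*\ge k^{-3/2}$, and (13) gives $s_i^2\ge1/(4\log k)$. Summing over $i\in[k/2,k]$ contradicts $\sum s_i^2<\infty$. Since $\gamma$ was arbitrary, $m_k\sim\mu_k$.

Proposition 3 and (12) now give $(I-ee^\top)H_k=\mu_kM/\tau+o(\mu_k)$. When $e\neq0$, the trace gives $e^\top H_ke=k-m_k+O(1)$. Since $H_k$ is symmetric and $Me=0$, this proves (a). Part (b) follows from Propositions 4 and 2(b). Part (c) follows from (17) and $\mathbb K_k^*\le F_k^*+G_k(u_k)$, where $F_k^*=0$ if $e=0$ and $F_k^*=k^{-3/2+o(1)}$ otherwise. □

For $x\in L$, the limit $x^\top M^+x$ is positive unless $x$ is a multiple of $e$. Consider the standard-form setting of [2], with $\alpha>0$. There, the variance of the optimal decision has exact order $1/k$, and the variance of every other feasible decision has exact order $1/\sqrt{\log k}$. Given $c$, the leading constants depend neither on the prior nor on the size of $\alpha$.

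## 6. Efficiency of the policy

We now compare expected improvement with the best use of the same measurements.

### 6.1. The case $\alpha=0$

Let $d=\dim\mathscr X$. Let $\mathcal E_k$ be the $\mathcal N(\bar c_k,\Sigma_k)$-probability of the set of objectives for which $x^*$ is not optimal. Define

$$\nu=\min\{\operatorname{tr}S^2:S\text{ is feasible in (7)}\},\qquad\Gamma^*=\frac1{2\sigma^2\nu}.$$

If $S$ attains $\nu$, then $\Gamma^*$ is the error exponent of the design with proportions $S^2/\nu$. Thus the best design minimizes the sum of the *squared* semi-axes, whereas expected improvement minimizes their sum. The next result, proved in Appendix A.1, measures the cost of this difference.

**Corollary 1.** *Let $\alpha=0$. Every policy satisfies $\limsup_k(-k^{-1}\log\mathcal E_k)\le\Gamma^*$ almost surely. Under (5), almost surely,*

$$-\frac1k\log\mathcal E_k\ \to\ \Gamma:=\frac1{2\sigma^2\tau\max_jz_j^\top M^+z_j}\ \ge\ \frac2{1+\sqrt d}\,\Gamma^* .$$

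*For every $d\ge2$, the factor $2/(1+\sqrt d)$ is best possible.*

### 6.2. The case $\alpha>0$

Solving (4) amounts to minimizing the loss

$$\mathcal R_K(\pi)=\mathbb E\,c^\top x^*-\mathbb E^\pi v_\alpha(\bar c_K,\Sigma_K).$$

Theorem 1 shows that the unmodified policy explores too little for this criterion.

**Corollary 2.** *If $\alpha>0$, the policy (5) has $K^\gamma\mathcal R_K\to\infty$ for every $\gamma>0$.*

*Proof.* Let $W_K\ge0$ be the posterior mean of $\max_xc^\top x$ at time $K$, minus $v_\alpha(\bar c_K,\Sigma_K)$. Then $\mathcal R_K=\mathbb EW_K$. The event $x^*\ne0$ has positive probability. On it, choose $j$ with $\Pi z_j\ne0$. Eventually $v_\alpha(\bar c_K,\Sigma_K)\le\bar c_K^\top x^*$, so Theorem 1(b) gives

$$W_K\ge\Delta_j\,\mathbb E_t\Big(\bar c_K^\top z_j+t\sqrt{z_j^\top\Sigma_Kz_j}\Big)_+=\exp\big(-O(\sqrt{\log K})\big).$$

Fatou's lemma completes the proof. □

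A short warm start removes this defect. Let $\operatorname{gap}(\tilde c)$ be the difference between the two largest values of $\tilde c^\top x$ over the vertices of $\mathscr X$. A *sweep* measures each coordinate vector once. For $K$ large enough that $n\lceil\sqrt K\rceil\le K$, consider the following scheme.

1. Perform sweeps, with checkpoints after $r=2^i\lceil\sqrt K\rceil$ sweeps, $i=0,1,\dots$. Stop at the first checkpoint at which
$$\operatorname{gap}(\bar c_{nr})\ge\theta_r:=\sigma K^{1/4}r^{-3/4}\qquad\text{or}\qquad2nr>K.$$
2. At each remaining time, measure any unit vector $u_k$ with $\mathbb K_k(u_k)\ge F_k^*$.

Step 2 allows the policy (5). It also allows the explicit vector $\hat u_k$, or any unit vector when $\bar x_k=0$. That choice requires only a solution of the conic program (3).

**Theorem 2.** *Let $\alpha>0$ and $\Sigma_0\succ0$. As $K\to\infty$,*

$$\inf_\pi\mathcal R_K(\pi)=\frac{\alpha\sigma\,\mathbb E\|x^*\|}{\sqrt K}+O\Big(\frac1K\Big).$$

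*Every policy that follows Steps 1 and 2 is within $O(1/K)$ of this infimum, and Step 1 uses $O(\sqrt K)$ measurements in expectation. The constants depend only on $\mathscr X$, $\alpha$, $\sigma$ and the prior.*

The proof is in Appendix A.2.

## 7. Conclusion

The consistency theorem for information blending extends to an exact limit theorem, valid for every nonsingular Gaussian prior. The ellipsoid (7) determines how the policy distributes its exploration. Risk aversion, when $x^*\neq0$, reduces the amount of that exploration from $k$ to $\sigma\tau\sqrt{3\log k}$. The same analysis gives the sharp efficiency of the risk-neutral policy, and a risk-averse policy that is optimal up to $O(1/K)$ without solving the nonconvex blending problem.

These results are asymptotic for a fixed instance. Like the theorem it improves, Theorem 1 assumes exact maximization in (5). We have not determined whether the semidefinite relaxations of [2] produce the same limiting design.

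## Appendix A. Proofs

### A.1. Proof of Corollary 1

Under any policy, $q_k=\max_jz_j^\top\Sigma_kz_j$ is nonincreasing. With $\Phi$ the standard normal distribution function, $\mathcal E_k$ lies between

$$\max_j\Phi\Big(\bar c_k^\top z_j\big/\sqrt{z_j^\top\Sigma_kz_j}\Big)$$

and $J$ times this number. If $q_k\not\to0$, then $\mathcal E_k$ stays bounded away from zero, because $\bar c_k$ converges. If $q_k\to0$, then $\Sigma_\infty L=\{0\}$. In that case $\bar c_k^\top z_j\to-1$, and so $-\log\mathcal E_k\sim1/(2q_k)$.

Since $\|H_k^{-1/2}z_j\|^2\le q_k$, the matrix $(q_k\Pi H_k\Pi)^{1/2}$ is feasible in (7). Hence $\nu\le q_k(k+\operatorname{tr}H_0)$, which proves the bound $\Gamma^*$. Under (5), Theorem 1(b) gives the limit $\Gamma$.

Let $S$ attain $\nu$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ on $T=L$. Then $\tau\le\sum_i\lambda_i$, and $z_j^\top Nz_j\le\|z_j\|\le\lambda_1$. Therefore

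$$\frac{\Gamma^*}{\Gamma}\le\frac{\lambda_1\sum_i\lambda_i}{\sum_i\lambda_i^2}\le\frac{1+\sqrt d}2 .\tag{18}$$

The second inequality holds because the quadratic form $\lambda_1\sum_i\lambda_i$ has largest eigenvalue $(1+\sqrt d)/2$, with eigenvector $(1+\sqrt d,1,\dots,1)$.

For sharpness, take $\mathscr X=[0,1]^d$ and $c_i=1/\lambda_i>0$, and let $\mathbf e_i$ be the coordinate vectors. The $z_j$ include the vectors $-\lambda_i\mathbf e_i$ and lie in their convex hull. Every feasible $S$ satisfies

$$1/\lambda_i\ge\|S^{-1}\mathbf e_i\|\ge(S^{-1})_{ii}\ge1/S_{ii}.$$

Hence $\operatorname{diag}(\lambda)$ minimizes both $\operatorname{tr}S$ and $\operatorname{tr}S^2$, and $\Gamma^*/\Gamma=(\max_i\lambda_i)\sum_i\lambda_i/\sum_i\lambda_i^2$. This equals the bound in (18) at the eigenvector above. By continuity, the bound is approached on sets of positive prior probability. □

### A.2. Proof of Theorem 2

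Here all constants are deterministic, and $D$ is the diameter of $\mathscr X$. If $\tilde c$ is Gaussian with covariance at least $\Sigma_0/2$, a union bound over pairs of vertices gives

$$\mathbb P\{\operatorname{gap}(\tilde c)\le\theta\}\le C\theta\qquad(\theta>0).\tag{19}$$

*Lower bound.* Under any policy, (2) gives $\Sigma_K\succeq I/(K+\|H_0\|)$. Put $\beta=\alpha/\sqrt{K+\|H_0\|}$. By Jensen's inequality,

$$\mathbb Ev_\alpha(\bar c_K,\Sigma_K)\le\mathbb E\max_x\{\bar c_K^\top x-\beta\|x\|\}\le\mathbb E\max_x\{c^\top x-\beta\|x\|\}.$$

The convex function $c^\top(x-x^*)+\beta\|x-x^*\|$ is maximized at a vertex, so

$$\max_x\{c^\top x-\beta\|x\|\}\le c^\top x^*-\beta\|x^*\|+(\beta D-\operatorname{gap}(c))_+ .$$

By (19), the last term has mean $O(\beta^2)$. Thus $\mathcal R_K(\pi)\ge\alpha\mathbb E\|x^*\|/\sqrt K-C/K$.

*Length of the warm start.* After a fixed number $r\ge\sqrt K$ of sweeps, the posterior mean is Gaussian with covariance $\Sigma_0-(H_0+rI)^{-1}$. This is at least $\Sigma_0/2$ for large $K$. By (19), the probability of continuing past checkpoint $r$ is at most $C\theta_r$.

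From now on, $r$ denotes the random stopping checkpoint. Summing over the checkpoints $r'\le K$,

$$\mathbb Er\le\lceil\sqrt K\rceil+C\sum_{r'}r'\theta_{r'}=\lceil\sqrt K\rceil+CK^{1/4}\sum_{r'}(r')^{1/4}=O(\sqrt K).\tag{20}$$

*A general bound on the loss.* For $k\ge nr$ we have $\Sigma_k\preceq I/r$. Let $\mathcal F$ be the history at the end of the warm start, and define

$$Y=r^{-1/2}+\max_{nr\le k\le K}\|\bar c_k-c\|.$$

Given $\mathcal F$, the vector $c-\bar c_{nr}$ is centered Gaussian with covariance at most $I/r$. The vectors $\bar c_k-\bar c_{nr}$ are its successive conditional expectations. Doob's maximal inequality therefore gives $\mathbb E(Y^7\mid\mathcal F)\le Cr^{-7/2}$.

We have $\mathcal R_K=\mathbb E\Lambda$, where

$$\Lambda=c^\top(x^*-\bar x_K)+\alpha\sqrt{\bar x_K^\top\Sigma_K\bar x_K}.$$

Optimality of $\bar x_K$ in (3) implies

$$\Lambda\le(c-\bar c_K)^\top(x^*-\bar x_K)+\alpha\sqrt{x^{*\top}\Sigma_Kx^*}\le CY.$$

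Let $\mathcal G$ be the event that $\operatorname{gap}(\bar c_{nr})\ge\theta_r$ and $Y\le\theta_r/(4D(1+\alpha))$.

*The loss outside $\mathcal G$.* If the gap test succeeded, then

$$\mathbb E(\Lambda1_{\mathcal G^c}\mid\mathcal F)\le C\theta_r^{-6}\,\mathbb E(Y^7\mid\mathcal F)\le CrK^{-3/2}.$$

If it failed, then $r>K/(2n)$, and $\mathbb E(\Lambda\mid\mathcal F)\le Cr^{-1/2}\le CrK^{-3/2}$ as well.

*The loss on $\mathcal G$.* On this event $\Delta_j\ge\theta_r-DY\ge\theta_r/2$, so $\|z_j\|\le2D/\theta_r$. Hence $\epsilon_k\le\frac12$ for $nr\le k\le K$, and Lemma 6 gives $\bar x_k=x^*$ throughout. If $x^*=0$, then $\Lambda=0$.

Otherwise, use $\|a_k\|\le1/r$ and $\theta_r\ge r^{-1/2}$ in (11) to obtain

$$G_k(u_k)\le\mathbb E_t\Big(\frac{D|t|}r-\frac1{4\sqrt r}\Big)_+\le C\exp\Big(-\frac{\sqrt K}{32D^2}\Big).$$

There are finitely many nonzero vertices, so Lemma 4 gives $F_k^*\ge K^{-3/2}/C$. The same lemma then gives $\sum_{k=nr}^{K-1}\delta_k\le C$. By Lemma 5 with $B=I-ee^\top$,

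$$\|(I-ee^\top)H_K\|_F\le\|H_{nr}\|_F+C\le Cr .$$

As in Proposition 2, it follows that $\xi_K=H_Ke-Ke$ has norm at most $Cr$. Since $\Sigma_K\preceq I/r$, the identity (15) gives $Ke^\top\Sigma_Ke\le1+Cr/K$. Thus, on $\mathcal G$,

$$\Lambda\le\frac{\alpha\|x^*\|}{\sqrt K}+CrK^{-3/2}.$$

Adding the two contributions and using (20),

$$\mathcal R_K\le\frac{\alpha\,\mathbb E\|x^*\|}{\sqrt K}+CK^{-3/2}\,\mathbb Er\le\frac{\alpha\,\mathbb E\|x^*\|}{\sqrt K}+\frac CK .\qquad\square$$
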